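# Bandwidth-Free Estimation of Scalar Schrödinger Bridge Time-Series Drifts: Distribution-Free, Parametric-Rate, and Exact Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazhar and Pham analyze a Nadaraya–Watson estimator of the Schrödinger bridge time-series (SBTS) drift. Their theory stops at the bandwidth floor $M^{-1/d}$, where $M$ is the sample size. We ask what the estimator does far below this floor when it is chained along a finer and finer grid. For scalar paths without triple meetings, it converges to a tuning-free *splicing* rule: follow one training path, and switch at random whenever it meets another.

For every continuous strong Markov process on the line, we prove that splicing estimates conditional distribution functions without bias, and that its mean squared errors, summed over all $M$ starting points, are at most $1/2$. No smoothness, density, ellipticity or time-homogeneity is needed, and $1/2$ is the exact asymptotic minimax constant. Under bounded support this gives the rate $M^{-1/2}$ for the drift, averaged over starting points, and for the generated series in adapted Wasserstein distance. On the Hölder class of Mazhar and Pham, the pointwise rate improves from $M^{-\beta/(2\beta+1)}$ for pairs to $M^{-\min(\beta,1/2)}$ for paths, with a logarithmic factor only at $\beta=1/2$.

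## 1. Introduction

The SBTS method [2] generates a time series by running a diffusion whose drift is a ratio of conditional expectations. Mazhar and Pham [1] study its kernel plug-in estimator. They show that $M^{-\beta/(2\beta+d)}$ is, up to logarithms, the minimax rate from $M$ independent pairs, and they treat Markov series one interval at a time.

Their bandwidth grids stop at order $M^{-1/d}$, and their experiments impose $Mh^d\ge81$. On a single interval the reason is clear: with a much smaller bandwidth, the generator copies one training transition. On a fine grid, however, scalar paths cross, and even a tiny window occasionally holds two of them. We show that these encounters pool the data optimally.

**Problem and scope.** We observe $M$ independent copies of a continuous scalar Markov process on $[s,u]$. We identify the fine-grid, small-bandwidth limit of the chained estimator, and determine how well it estimates the transition law and the SBTS drift from $s$ to $u$. The lower bound of [1] concerns endpoint pairs, so faster rates from paths do not contradict it.

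**Why this is nontrivial.** The limit is a product of dependent random averaging matrices. The process may be degenerate, sticky, absorbed or irregular in time, so no heat-kernel estimate or bound on meeting rates is available. Without pooling, the summed squared error can be of order $M$. We must bound it by a constant.

**Contributions.**

1. **The limit below the floor.** We identify it as a splicing matrix, which is defined for arbitrary continuous paths.
2. **A distribution-free inequality.** The covariance of the splicing estimator is dominated by an explicit matrix of trace at most $1/2$.
3. **Drift and generator guarantees.** We deduce integrated, pointwise and adapted Wasserstein rates, with no tuning parameter.
4. **Minimax optimality.** The constant $1/2$ is optimal among all estimators. No finite grid achieves the parametric rate over the whole class, but order $\sqrt M$ dates suffice for regular unit-volatility diffusions.

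## 2. Related Work

Besides [1], Sheng, Song and Sun [3] prove convergence of a regularized and discretized SBTS generator. Both analyses use windows that contain many observations. At grid times, the kernel generator is a version of the Markov local bootstrap [4].

Pooling trajectories that reach the same state is a classical idea. On finite state spaces it gives the Aalen–Johansen estimator [5], of which splicing is a continuous-state analogue. Cheikhi and Russo [6] quantify its asymptotic benefit for tabular temporal-difference learning. Intermediate observations provably reduce risk in observed or latent linear-Gaussian systems [7, 8]. Mou [9] bounds the error of policy evaluation for smooth, uniformly elliptic, time-homogeneous diffusions in terms of a chosen basis. Splicing has also been used as a search operator in planning [10].

Two benchmarks are relevant in one dimension. From pairs alone, monotonicity of the transition kernel gives the isotonic rate $M^{-1/3}$ [11]. In adapted Wasserstein distance, Backhoff, Bartl, Beiglböck and Wiesel [12] obtain $M^{-1/3}$ from discrete Markov observations with Lipschitz kernels. We know of no earlier parametric bound that holds for all continuous strong Markov processes.

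**Technical distinction from earlier pooling analyses.** We use Doeblin's coupling, the total positivity of one-dimensional motion due to Karlin and McGregor [13], and Siegmund's dual kernel [14]. The new ingredient is a bounded quadratic potential, built from the $2\times2$ minors of the *empirical* dual kernel. Splicing leaves this potential unchanged, and its Itô drift pays for the entire variance of the estimator.

## 3. Problem Setup and Estimator

Put $\Delta=u-s$. For a probability law $P$ on $\mathbb R$, let

$$
a_P(t,x;\xi)=\frac1{u-t}\left(\frac{\int yF\,P(dy)}{\int F\,P(dy)}-x\right),
\qquad
F=e^{-\frac{(y-x)^2}{2(u-t)}+\frac{(y-\xi)^2}{2\Delta}}. \tag{1}
$$

This is the drift of a Brownian bridge from $(s,\xi)$ to $(u,Y)$ with $Y\sim P$ [2]. The SBTS drift $a^*$ corresponds to $P=P^*_\xi:=\operatorname{Law}(X_u\mid X_s=\xi)$. The data are i.i.d. paths $X^1,\dots,X^M$, and $\mathbf X_r=(X^m_r)_{m\le M}$.

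**Chained kernel estimator.** Let $K\ge0$ be continuous, even and compactly supported, with $K(0)>0$. Set

$$
W^h_r(m,k)=\frac{K((X_r^k-X_r^m)/h)}{\sum_lK((X_r^l-X_r^m)/h)}.
$$

Take a grid $s=r_0<\dots<r_N=u$. On $[r_i,r_{i+1}]$ and at $\xi=X^m_{r_i}$, the untruncated equal-bandwidth estimator of [1] is formula (1) for the law $\sum_kW^h_{r_i}(m,k)\delta_{X^k_{r_{i+1}}}$. The exactly simulated generator therefore moves between training values, and its transition matrix from $s$ to $u$ is $W^h_{r_0}\cdots W^h_{r_{N-1}}$.

**Splicing estimator.** Let $\Pi_r$ average over paths that coincide at time $r$, and let $S_{r,r'}$ be the time-ordered product of these projections:

$$
\Pi_r(m,k)=\frac{\mathbf 1\{X_r^k=X_r^m\}}{\#\{l:X_r^l=X_r^m\}},
\qquad
S_{r,r'}=\prod_{\tau\in[r,r']}\Pi_\tau .
$$

Lemma A.1 shows that this product always reduces to a finite one. We estimate $P^*_m:=P^*_{X_s^m}$ and the corresponding drift by

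$$
\hat P_m=\sum_kS_{s,u}(m,k)\,\delta_{X_u^k},
\qquad
\hat a_m(t,x)=a_{\hat P_m}(t,x;X_s^m).
$$

For a new point $\xi$, order $\xi,X_s^1,\dots,X_s^M$, breaking ties at random. Let $J$ be the label just before $\xi$, or the one just after if $\xi$ comes first. Set $\hat a(t,x;\xi)=a_{\hat P_J}(t,x;\xi)$.

### 3.1 Assumptions

**Assumption 3.1 (Markov paths).** The process $X$ is real-valued, continuous and strong Markov. That is, there are kernels $P_{r,r'}(x,\cdot)$, Borel in $(r,x)$ and with $P_{r,r}(x,\cdot)=\delta_x$, such that $\operatorname{Law}(X_{r'}\mid\mathcal F_\tau)=P_{\tau,r'}(X_\tau,\cdot)$ for every stopping time $\tau\le r'$ of the usual filtration of $X$.

The main inequality needs nothing else. Some of its consequences use the following conditions from [1].

**Assumption 3.2 (Bounded support).** $X_s$ and $X_u$ lie in a compact interval $B$, of length $|B|$.

**Assumption 3.3 (Pair-law regularity).** $(X_s,X_u)$ has a density $p$ on $B\times B$. Each $p(\cdot,y)$ has $\beta$-Hölder norm at most $L_p$, and the density of $X_s$ is at least $f_{\min}>0$ on $B$.

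## 4. Main Results

Fix $R>0$, $\eta\in(0,\Delta)$ and $\rho>0$. We write $\|\cdot\|$ for the supremum over $t\in[s,u-\eta]$ and $|x|\le R$. The set $B_\rho$ consists of the points of $B$ at distance at least $\rho$ from its endpoints, and $\mathcal W_1$ is the Wasserstein distance.

### 4.1 Deterministic small-bandwidth limit

**Proposition 4.1.** Suppose that the paths are continuous and that no three are at the same place at the same time. There is $h_0>0$, depending on the paths, such that for every $h<h_0$,

$$
W^h_{r_0}\cdots W^h_{r_{N-1}}\longrightarrow S_{s,u}
\qquad\text{as the mesh tends to }0.
$$

Planar Brownian motion does not hit points. The hypothesis therefore holds almost surely for Brownian paths with an atomless initial law, and for any law absolutely continuous with respect to theirs. The results below concern $S_{s,u}$ itself and allow meetings of any multiplicity.

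### 4.2 Distribution-free finite-sample bound

For nonempty $I\subset\{1,\dots,M\}$, let $A_I=\mathbf 1_I\mathbf 1_I^\top/|I|$, and let $A_\varnothing=0$. For $z\in[0,1]^M$, define

$$
\Sigma(z)=\iint_{0<c<c'<1}A_{\{m:\ c<z_m\le c'\}}\,dc\,dc'. \tag{2}
$$

Since $\operatorname{tr}A_I\le1$, we have $\operatorname{tr}\Sigma(z)\le1/2$. For a probability measure $\lambda$ on $\mathbb R$, put

$$
\mathcal E_\lambda^2=\int\sum_{m=1}^M\big(\hat P_m(y,\infty)-P_m^*(y,\infty)\big)^2\,\lambda(dy).
$$

**Theorem 4.2 (Covariance inequality).** Let Assumption 3.1 hold, and let $g:\mathbb R\to[0,1]$ be nondecreasing. Put $v_m=\int g\,dP_m^*$ and $\hat v_m=\int g\,d\hat P_m$. Then, for every $M\ge1$,

$$
\mathbb E[\hat v\mid\mathbf X_s]=v,
\qquad
\operatorname{Cov}(\hat v\mid\mathbf X_s)\preceq\Sigma(v).
$$

In particular,

$$
\boxed{\ \mathbb E\Big[\sum_{m=1}^M(\hat v_m-v_m)^2\ \Big|\ \mathbf X_s\Big]\le\frac12\ }
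$$

Moreover, $\mathbb P(\mathcal E_\lambda>k)\le2^{-k}$ for every $\lambda$ and every integer $k\ge1$.

An entire regression function is thus estimated with mean squared error at most $1/(2M)$. This is only twice the worst-case variance of one sample proportion. The tail bound gives finite-sample confidence balls with no unknown constants.

**Corollary 4.3 (Transition laws and drifts).** Let Assumptions 3.1 and 3.2 hold. Put $\Lambda=(R+\max_{y\in B}|y|)/\eta+|B|/\Delta$ and $C_*=\eta^{-1}(1+\Lambda|B|)e^{\Lambda|B|}$. Then

$$
\mathbb E\,\frac1M\sum_m\mathcal W_1^2(\hat P_m,P_m^*)\le\frac{|B|^2}{2M},
\qquad
\mathbb E\,\frac1M\sum_m\|\hat a_m-a^*(\cdot\,;X_s^m)\|^2\le\frac{C_*^2|B|^2}{2M}.
$$

If $\xi$ is an independent copy of $X_s$, then

$$
\mathbb E\|\hat a(\cdot\,;\xi)-a^*(\cdot\,;\xi)\|^2\le\frac{7C_*^2|B|^2}{2(M+1)}.
$$

Two bridges with the same start and the same noise are at uniform distance equal to the distance between their endpoints. The first bound therefore also controls the bridge path laws on the closed interval $[s,u]$, with no terminal singularity.

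Now take dates $t_1<\dots<t_n$ in $[s,u]$, and let $\mu$ be the law of $(X_{t_i})_{i\le n}$. Let $\hat\mu$ be the law of the chain that starts at a uniformly chosen training value and moves by the matrices $S_{t_i,t_{i+1}}$. The adapted Wasserstein distance $\mathcal{AW}_1$ is the infimum of $\mathbb E\sum_i|\hat Y_i-Y_i|$ over bicausal couplings [12].

**Corollary 4.4 (Generated series).** If Assumption 3.1 holds and every $X_{t_i}$ lies in $B$, then

$$
\mathbb E\,\mathcal{AW}_1(\hat\mu,\mu)\le\frac{n(n+1)|B|}{2\sqrt{2M}}.
$$

### 4.3 Pointwise rates without bandwidth selection

**Theorem 4.5.** Under Assumptions 3.1–3.3, for $M\ge2$,

$$
\sup_{\xi\in B_\rho}\mathbb E\|\hat a(\cdot\,;\xi)-a^*(\cdot\,;\xi)\|\le C\psi_M,
\qquad
\psi_M=\begin{cases}M^{-\beta},&\beta<1/2,\\ \sqrt{(\log M)/M},&\beta=1/2,\\ M^{-1/2},&\beta>1/2.\end{cases}
$$

The constant depends only on $\beta,L_p,f_{\min},B,R,\eta,\rho$ and $\Delta$.

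The left side dominates the risk used in [1], and $\psi_M$ is polynomially smaller than $M^{-\beta/(2\beta+1)}$ for every $\beta$. The estimator does not use $\beta$, and no smoothness is assumed at intermediate times.

### 4.4 Minimax optimality and finite grids

Let $\mathfrak M$ be the class of laws that satisfy Assumption 3.1 and have paths in $B=[0,1]$.

**Theorem 4.6.** The infima below are over all estimators.

1. As $M\to\infty$,
$$
\inf\sup_{\mathfrak M}\mathbb E\sum_m\mathcal W_1^2(\tilde P_m,P_m^*)\to\frac12,
\qquad
\inf\sup_{\mathfrak M}\mathbb E\sum_m|\tilde a_m-a^*(s,X_s^m;X_s^m)|^2\to\frac1{2\Delta^2}.
$$
Splicing attains both limits.
2. If the paths are observed only on a deterministic finite grid, which may depend on $M$, both quantities are at least $cM^{1/3}$ for large $M$.
3. Let $L_p\ge2$ and $f_{\min}\le1$. Over the laws in $\mathfrak M$ that satisfy Assumption 3.3, the minimax mean absolute error for $a^*(s,\frac12;\frac12)$ from full paths is at least $cM^{-\min(\beta,1/2)}$ for large $M$.

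The obstruction in part 2 is that all the motion can occur between two observations. For regular diffusions whose volatility is that of the reference measure, a moderate grid suffices.

**Proposition 4.7 (Finite grids).** Let $dX_r=b(r,X_r)\,dr+dW_r$, where $b\in C^{1,2}$ has at most linear growth and

$$
|\partial_rb+b\,\partial_xb+\tfrac12\partial_x^2b|\le L.
$$

Observe the paths on a grid of mesh $\delta$ containing $s$ and $u$. Join the observations by independent Brownian bridges, and splice the resulting paths. Then, for every $\lambda$ and every integer $k\ge1$,

$$
\mathbb P(\mathcal E_\lambda>k)\le2^{-k/2}\exp\Big(\frac{ML^2\Delta\delta^2}{2\pi^2}\Big).
$$

Hence $\mathbb E\,\mathcal E_\lambda^2=O(1)$ once $\delta=O(M^{-1/2})$.

## 5. An Exactly Solvable Example

We report no simulations, but the main inequality can be checked by hand for $M=2$. Let $X$ be Brownian motion absorbed at $\{0,1\}$, run on a deterministic clock that completes absorption before $u$. Take $g(y)=y$ on $[0,1]$ and starting points $1/3$ and $2/3$.

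Optional stopping for the difference of the paths shows that they never meet with probability $1/3$. So $\hat v$ equals $(0,1)$, $(\frac12,\frac12)$, $(0,0)$ and $(1,1)$ with probabilities $\frac39,\frac29,\frac29$ and $\frac29$. Its mean is $v=(\frac13,\frac23)$, and

$$
\operatorname{Cov}(\hat v)=\frac1{18}\begin{pmatrix}3&1\\1&3\end{pmatrix}
=\tfrac19\big(A_{\{1\}}+A_{\{2\}}+A_{\{1,2\}}\big)=\Sigma(v).
$$

The matrix inequality is an equality here.

## 6. Discussion and Limitations

The mechanism is one-dimensional. In dimension two or more, independent Brownian paths with distinct starts never meet. The limit in Proposition 4.1 is then the identity, and the generator reproduces its training paths.

Proposition 4.1 fixes the data before choosing the bandwidth and refining the grid. We prove no joint rate in $(M,N,h)$ for the kernel product. Proposition 4.7 is quantitative, but it requires known volatility. We also leave open whether the factor $\sqrt{\log M}$ at $\beta=1/2$ is necessary.

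## 7. Conclusion

For continuous scalar Markov data, the chained SBTS estimator has a useful limit far below its usual bandwidth floor. This limit estimates transition laws without bias, at the parametric rate on average over starting points, and with the exact minimax constant. One covariance inequality yields all the upper bounds.

## Appendix A. Proof roadmap and the splicing matrix

This appendix constructs $S$. Appendix B builds the potential, and Appendix C applies Itô's formula to it. Appendix D derives the remaining upper bounds, and Appendix E proves the lower bounds.

A *block average* is a matrix that averages coordinates over the blocks of a partition of $\{1,\dots,M\}$ into sets of consecutive integers. We write $S_r=S_{s,r}$.

**Lemma A.1.** For continuous paths, there is a finite set $T_0\subset[r,r']$ such that $\prod_{\tau\in T}\Pi_\tau$ is the same for all finite $T$ with $T_0\subset T\subset[r,r']$. Its value $S_{r,r'}$ is a Borel function of the paths on $[r,r']$. Moreover:

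1. $S_{r,r'}$ is doubly stochastic, $S_{r,r'}=\Pi_rS_{r,r'}\Pi_{r'}$, and $S_{r,r''}=S_{r,r'}S_{r',r''}$.
2. For $r'$ close enough to $r$, every ordering that sorts $\mathbf X_{r'}$ also sorts $\mathbf X_r$. In addition, $S_{r'}=S_r$ if $r'>r$, and $S_{r'}\Pi_r=S_r$ if $r'<r$.
3. With rows sorted by $\mathbf X_s$ and columns by $\mathbf X_r$, the matrix $S_r$ is a product of block averages.

*Proof.* Call a closed interval *simple* if it contains a time $\tau$, its tag, such that paths distinct at $\tau$ are distinct throughout the interval. For every $\tau'$ in such an interval, $\Pi_{\tau'}\Pi_\tau=\Pi_\tau\Pi_{\tau'}=\Pi_\tau$.

By continuity, each time is a tag for all small intervals containing it. Cousin's covering lemma then divides $[r,r']$ into finitely many simple intervals, with tags $\tau_1,\dots,\tau_n$. Let $T_0$ consist of the tags and the division points. Every product over $T\supset T_0$ equals $\Pi_{\tau_1}\cdots\Pi_{\tau_n}$. Parts 1 and 2 follow.

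After merging intervals that share a tag, we can move the interior division points to rational positions. Whether a given interval is simple, and the projection at its tag, are Borel functions of the paths. This proves measurability.

Finally, orderings that sort the paths at the two ends of a simple interval also sort them at its tag. In these orderings $\Pi_\tau$ is a block average, which gives part 3. ∎

*Proof of Proposition 4.1.* Divide $[s,u]$ into simple intervals. On each one, paths that are distinct at the tag $\tau$ stay a positive distance apart. For small $h$, every $W_r^h$ on that interval is therefore block diagonal, with the same blocks as $\Pi_\tau$.

These blocks have size one or two. A block of size two, for paths at distance $z$, has eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues

$$
1\qquad\text{and}\qquad\frac{K(0)-K(z/h)}{K(0)+K(z/h)}\in[-1,1].
$$

The second eigenvalue tends to zero at grid points tending to $\tau$. The product over the grid points of the interval, excluding its right endpoint, thus converges to $\Pi_\tau$. Multiplying over the intervals gives $S_{s,u}$. ∎

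## Appendix B. A deterministic quadratic potential

For $z\in\mathbb R^M$, set $z_0=0$ and $z_{M+1}=1$. Let $\gamma(z)$ be the row vector of gaps $\gamma_e(z)=z_{e+1}-z_e$, for $0\le e\le M$. If $0\le z_1\le\dots\le z_M\le1$, then (2) reads

$$
\Sigma(z)=\sum_{0\le k<l\le M}\gamma_k(z)\gamma_l(z)\,A_{\{k+1,\dots,l\}}. \tag{3}
$$

**Lemma B.1.** Fix $w\in\mathbb R^M$. To each product $P$ of block averages one can assign a quadratic polynomial $q_P$ on $\mathbb R^M$, whose coefficients are polynomials in the entries of $P$, such that:

1. If $0\le z_1\le\dots\le z_M\le1$, then $0\le q_P(z)\le w^\top\Sigma(Pz)w$.
2. The coefficient of $z_i^2$ is at most $-(w^\top P)_i^2$.
3. If $\Pi$ is a block average and $\Pi z=z$, then $q_{P\Pi}(z)=q_P(z)$.
4. If columns $i$ and $i+1$ of $P$ agree, then $q_P$ is symmetric in $z_i$ and $z_{i+1}$.

*Proof.* **The dual matrix.** Let $\mathbf 1_{>e}$ be the indicator vector of $\{e+1,\dots,M\}$, and put $f_e=P\mathbf 1_{>e}$. Let $G=G(P)$ have rows $G_e=\gamma(f_e)$, for $0\le e\le M$. The vector $z=\sum_e\gamma_e(z)\mathbf 1_{>e}$ is an affine combination of the $\mathbf 1_{>e}$, and $\gamma$ is affine. Hence

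$$
\gamma(Pz)=\gamma(z)G(P),\qquad G(PP')=G(P')G(P).
$$

We claim that $G\ge0$ entrywise and that, for $e<e'$ and $k<l$,

$$
d_{ee'}(k,l):=G_{ek}G_{e'l}-G_{el}G_{e'k}\ge0. \tag{4}
$$

By the Cauchy–Binet formula, it suffices to treat one block average. If $\{k+1,\dots,l\}$ is a block and $k\le e\le l$, then $G_e$ puts mass $(l-e)/(l-k)$ at $k$ and mass $(e-k)/(l-k)$ at $l$. So $G_{el}G_{e'k}>0$ forces $k$ and $l$ to be consecutive block boundaries, with $k<e<e'<l$. In that case the minor equals $(e'-e)/(l-k)>0$. In all other cases the subtracted term vanishes. This proves (4).

**Definition.** Put

$$
c_{kl}=\frac{(w_{k+1}+\dots+w_l)^2}{l-k},\qquad
\omega_{ee'}=\sum_{k<l}c_{kl}\,d_{ee'}(k,l),\qquad
q_P(z)=\sum_{e<e'}\gamma_e(z)\gamma_{e'}(z)\,\omega_{ee'}.
$$

Note that $\omega_{ee'}$ is an antisymmetric bilinear function of the rows $G_e$ and $G_{e'}$.

**Part 1.** The lower bound follows from (4). For the upper bound, drop the subtracted term of each minor and extend the sum to all pairs $(e,e')$. This gives

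$$
q_P(z)\le\sum_{k<l}c_{kl}\,\gamma_k(Pz)\gamma_l(Pz).
$$

Since $\gamma(Pz)=\gamma(z)G\ge0$, formula (3) identifies the right side as $w^\top\Sigma(Pz)w$.

**Part 2.** Only the product $\gamma_{i-1}\gamma_i$ contains $z_i^2$, so the coefficient is $-\omega_{i-1,i}$. Write $d=d_{i-1,i}$. Since $\sum_{k<j}G_{ek}=f_e(j)$ and each row of $G$ sums to one,

$$
\sum_{k<j\le l}d(k,l)=f_{i-1}(j)\big(1-f_i(j)\big)-\big(1-f_{i-1}(j)\big)f_i(j)=P(j,i).
$$

Thus column $i$ of $P$ is a nonnegative combination of indicators of intervals. Summing over $j$ gives $\sum_{k<l}(l-k)d(k,l)=1$. By the Cauchy–Schwarz inequality,

$$
(w^\top P)_i^2=\Big(\sum_{k<l}d(k,l)(w_{k+1}+\dots+w_l)\Big)^2\le\sum_{k<l}c_{kl}\,d(k,l)=\omega_{i-1,i}.
$$

**Part 3.** If $\gamma_e(z)\ne0$, then $e$ is a block boundary of $\Pi$, so $\Pi\mathbf 1_{>e}=\mathbf 1_{>e}$. Replacing $P$ by $P\Pi$ therefore changes only rows $G_e$ whose coefficient $\gamma_e(z)$ is zero.

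**Part 4.** Here $G_i=(G_{i-1}+G_{i+1})/2$. Put $\alpha=\gamma_{i-1}+\gamma_i/2$ and $\alpha'=\gamma_{i+1}+\gamma_i/2$. The terms with exactly one index in $\{i-1,i,i+1\}$ involve these three gaps only through $\alpha G_{i-1}+\alpha'G_{i+1}$. The terms with both indices in that set add up to $(\alpha\alpha'-\gamma_i^2/4)\,\omega_{i-1,i+1}$. Exchanging $z_i$ and $z_{i+1}$ preserves $\alpha$, $\alpha'$, $\gamma_i^2$ and all other gaps. ∎

## Appendix C. The covariance inequality

We prove Theorem 4.2. Let $v(r,x)=\int g\,dP_{r,u}(x,\cdot)$ and $V_r^m=v(r,X_r^m)$.

**1. The martingales $V^m$.** The process $v(r,X_r)$ is predictable, being a Borel function of time and a continuous adapted process. At every stopping time it agrees with the càdlàg martingale $\mathbb E[g(X_u)\mid\mathcal F_r]$. The optional section theorem makes the two indistinguishable, and a predictable martingale is continuous [15].

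From now on, $(\mathcal F_r)$ is the usual filtration of all $M$ paths. By independence, the $V^m$ are orthogonal continuous martingales in this filtration, with values in $[0,1]$. By definition, $\Pi_rV_r=V_r$.

**2. Order.** Almost surely, for all $r,m,k$,

$$
X_r^m\le X_r^k\quad\Longrightarrow\quad V_r^m\le V_r^k. \tag{5}
$$

For fixed $r$, let $\tau$ be the first meeting time of the two paths in $[r,u]$, or $u$ if there is none. On $\{X_r^m\le X_r^k\}$, continuity of the paths and monotonicity of $g$ give $V_\tau^m\le V_\tau^k$. Optional stopping proves (5) at $r$.

Apply this on a countable dense set of times. Continuity extends it to all times at which $X_r^m<X_r^k$, and the case of equality is immediate.

**3. A gluing principle.** We use the following fact twice. If a function on $[s,u]$ is continuous, and is constant on a right neighborhood of each point, then it is constant.

Set $Z_r=S_rV_r$. By Lemma A.1(2), $S$ is constant on a right neighborhood of each time, so $Z$ is right-continuous. For $r'<r$ close to $r$,

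$$
Z_r=S_{r'}\Pi_rV_r=S_{r'}V_r .
$$

Hence $Z_r-Z_{r'}=S_{r'}(V_r-V_{r'})\to0$, and $Z$ is continuous.

The process $S$ is bounded, adapted and right-continuous, so $\int S\,dV$ is well defined. By locality of the stochastic integral, $Z-\int S\,dV$ is almost surely constant on every rational interval on which $S$ is constant. By continuity the same holds on every such interval, rational or not. The gluing principle gives

$$
Z_r=Z_s+\int_s^rS\,dV. \tag{6}
$$

Since $Z_s=v$ and $Z_u=\hat v$, the estimator is conditionally unbiased.

**4. The potential.** Fix $w\in\mathbb R^M$. Sort the rows of $S_r$ and the entries of $w$ by $\mathbf X_s$, once and for all, and sort the columns by $\mathbf X_r$. By Lemma A.1(3), Lemma B.1 applies. Let $q_r$ be the resulting polynomial, written in the original labels.

Paths tied at time $r$ have equal columns. By Lemma B.1(4), $q_r$ does not depend on how these ties are broken. Its coefficients are bounded and adapted. By Lemma A.1(2), they are constant on a right neighborhood of each time.

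Put $\Psi_r=q_r(V_r)$. For $r'<r$ close to $r$, an ordering that sorts $\mathbf X_{r'}$ also sorts $\mathbf X_r$, and $S_r=S_{r'}\Pi_r$. Lemma B.1(3) gives $q_{r'}(V_r)=q_r(V_r)$. Since the coefficients are bounded, $\Psi$ is continuous.

Let $-\kappa_r^m$ be the coefficient of $z_m^2$ in $q_r$. Itô's formula applies on every interval where $q_r$ is constant, and the cross-variations vanish. Gluing as in step 3,

$$
\Psi_r=\Psi_s+\int_s^r\nabla q_\tau(V_\tau)\cdot dV_\tau-\sum_m\int_s^r\kappa_\tau^m\,d\langle V^m\rangle_\tau. \tag{7}
$$

The stochastic integral is a true martingale, because its integrand and $V$ are bounded.

**5. The variance.** By (5) and Lemma B.1(1–2),

$$
0\le\Psi_r\le w^\top\Sigma(Z_r)w,\qquad\kappa_r^m\ge(w^\top S_r)_m^2 .
$$

For stopping times $\tau\le\tau'\le u$, equations (6) and (7) give

$$
\begin{aligned}
\mathbb E\big[(w^\top(Z_{\tau'}-Z_\tau))^2\mid\mathcal F_\tau\big]
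&=\mathbb E\Big[\sum_m\int_\tau^{\tau'}(w^\top S_r)_m^2\,d\langle V^m\rangle_r\ \Big|\ \mathcal F_\tau\Big]\\
&\le\mathbb E[\Psi_\tau-\Psi_{\tau'}\mid\mathcal F_\tau]\ \le\ w^\top\Sigma(Z_\tau)w .
\end{aligned}
$$

Taking $\tau=s$ and $\tau'=u$ proves the covariance inequality. Summing over the coordinate vectors $w$ gives

$$
\mathbb E\big[|Z_{\tau'}-Z_\tau|^2\mid\mathcal F_\tau\big]\le\tfrac12. \tag{8}
$$

**6. The tail.** Fix thresholds $y_1,\dots,y_n$. Stack the martingales $Z$ for $g=\mathbf 1_{(y_i,\infty)}$ and divide by $\sqrt n$. The resulting continuous martingale also satisfies (8). From any stopping time, its conditional probability of moving a further distance $1$ is therefore at most $1/2$. A displacement of $k$ requires $k$ successive such moves, so it has probability at most $2^{-k}$.

Now draw the $y_i$ independently from $\lambda$. The squared displacement converges almost surely to $\mathcal E_\lambda^2$ as $n\to\infty$, and Fatou's lemma completes the proof. ∎

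## Appendix D. Drift, generator, and finite-grid bounds

### D.1 Proof of Corollary 4.3

For laws $P,P'$ on $B$,

$$
\mathcal W_1^2(P',P)\le|B|\int_B\big(P'(y,\infty)-P(y,\infty)\big)^2dy. \tag{9}
$$

Together with Theorem 4.2, this gives the first bound.

Next let $\bar y=\int yF\,dP/\int F\,dP$, which lies in $B$. Then

$$
(u-t)(a_{P'}-a_P)=\frac{\int(y-\bar y)F\,d(P'-P)}{\int F\,dP'}.
$$

On the query set, $|\partial_y\log F|\le\Lambda$ for $y,\xi\in B$. So $(y-\bar y)F$ has Lipschitz constant at most $(1+\Lambda|B|)\max_BF$, and $\max_BF/\min_BF\le e^{\Lambda|B|}$. Therefore

$$
\|a_{P'}-a_P\|\le C_*\,\mathcal W_1(P',P), \tag{10}
$$

which gives the second bound.

For the last bound, fix a nondecreasing $g$ with values in $[0,1]$. Sort the $M+1$ points $\xi,X_s^1,\dots,X_s^M$. By (5), the values of $v(s,\cdot)$ at these points satisfy $z_1\le\dots\le z_{M+1}$. The rank $i$ of $\xi$ is uniform and independent of these values. The rank $j(i)$ of $J$ is $i-1$, except that $j(1)=2$. The mean squared bias is thus at most $2/(M+1)$.

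For the variance, fix $c<c'$ and let $I=\{l:c<z_l\le c'\}$, an interval of ranks. Then

$$
\sum_{i:\ j(i)\in I}\frac1{|I\setminus\{i\}|}\le3 .
$$

Indeed, the terms with $i-1,i\in I$ add up to at most one. The only other terms are $i=1$ and $i=1+\max I$, and each is at most one. By (2), the mean conditional variance is at most $3/(2(M+1))$. Add the two contributions and apply (9) and (10). ∎

### D.2 Proof of Corollary 4.4

By (5), $v(r,\cdot)$ agrees almost everywhere, for the law of $X_r$, with the nondecreasing function $x\mapsto\operatorname{ess\,sup}_{z\le x}v(r,z)$. Here the essential supremum over a null set is taken to be $0$.

Given the data, generate $\hat Y\sim\hat\mu$ and $Y\sim\mu$ by applying their conditional quantile functions to the same independent uniform variables. This coupling is bicausal. By double stochasticity, $\hat Y_i$ has the empirical law at $t_i$. After averaging over the data, it has the law of $X_{t_i}$.

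Let $\varepsilon_i$ be the supremum of $\mathbb E|g(\hat Y_i)-g(Y_i)|$ over nondecreasing $g:\mathbb R\to[0,1]$, with the expectation taken over the data too. By the layer-cake formula, it suffices to consider indicators of half-lines. Thus $\varepsilon_1\le1/(2\sqrt M)$.

For such an indicator, let $\hat v$ and $v$ be its estimated and true conditional means from $t_i$ to $t_{i+1}$. The quantile coupling gives

$$
\mathbb E|g(\hat Y_{i+1})-g(Y_{i+1})|
=\mathbb E|\hat v(\hat Y_i)-v(Y_i)|
\le\mathbb E|(\hat v-v)(\hat Y_i)|+\varepsilon_i .
$$

By Theorem 4.2, the first term on the right is at most $(2M)^{-1/2}$. Hence $\varepsilon_i\le i/\sqrt{2M}$. Since $\mathbb E|\hat Y_i-Y_i|\le|B|\varepsilon_i$, summing over $i$ proves the claim. ∎

### D.3 Proof of Theorem 4.5

Fix $g=\mathbf 1_{(y,\infty)}$ and put $\theta=\min(\beta,1)$. By Assumption 3.3, $v(\xi)=\int g\,dP_\xi^*$ is $\theta$-Hölder, uniformly in $y$.

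Let $v_{(j)}$ be its sorted values at the training starts. Set $v_{(j)}=0$ for $j\le0$ and $v_{(j)}=1$ for $j>M$. Insert $1/(l-k)=\sum_{n\ge l-k}1/(n(n+1))$ into (3). Theorem 4.2 yields

$$
\operatorname{Var}(\hat v_{(j)}\mid\mathbf X_s)
\le\sum_{k<j\le l}\frac{\gamma_k\gamma_l}{l-k}
\le\sum_{n\ge1}\frac{(v_{(j)}-v_{(j-n)})(v_{(j+n)}-v_{(j)})}{n(n+1)}. \tag{11}
$$

Transform the starts by their distribution function, so that they become independent uniforms $U_m$. Its inverse is Lipschitz, and $\xi\in B_\rho$ is sent to a point $x_0\in[\rho f_{\min},1-\rho f_{\min}]$. In this coordinate, redefine $v$ to be $0$ at $0$ and $1$ at $1$. Then

$$
|v(x)-v(x_0)|\le C|x-x_0|^\theta\qquad\text{for all }x\in[0,1].
$$

Consider the distance from $x_0$ to the $(n+1)$-th sample point on a given side, or to the endpoint if there are too few points. It exceeds $t$ with probability at most $\mathbb P(\operatorname{Bin}(M,t)\le n)$. For $n<M$, its second moment is therefore at most $\mathbb EU_{(n+1)}^2\le C(n/M)^2$. If $j$ is the rank of $J$, Jensen's inequality gives

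$$
\mathbb E(v_{(j+n)}-v_{(j-n)})^2\le C\min\{1,(n/M)^{2\theta}\},
\qquad
\mathbb E(v_{(j)}-v(x_0))^2\le CM^{-2\theta}.
$$

By conditional unbiasedness and (11), the mean squared error at $\xi$ is at most

$$
C\sum_{n\ge1}n^{-2}\min\{1,(n/M)^{2\theta}\}\le C'\psi_M^2 .
$$

Now apply (9) and (10). ∎

### D.4 Proof of Proposition 4.7

Let $\nu$ be the law of $X$, and $\nu'$ the law of one interpolated path. Put

$$
U(r,x)=\int_0^xb(r,z)\,dz,\qquad
\phi=\partial_rU+\tfrac12(b^2+\partial_xb),\qquad
\Gamma=\int_s^u\phi(r,X_r)\,dr .
$$

By hypothesis, $|\partial_x\phi|\le L$. Girsanov's theorem and Itô's formula show that $\nu$ has density $\exp(U(u,X_u)-U(s,X_s)-\Gamma)$ with respect to Brownian motion with the same initial law.

Let $\mathbb E_{\rm br}$ denote expectation over the bridges, given the grid values. The two laws agree on the grid, so $d\nu'/d\nu=e^\Gamma\,\mathbb E_{\rm br}e^{-\Gamma}$.

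If a Cameron–Martin function $\zeta$ vanishes on the grid, Wirtinger's inequality gives

$$
|\Gamma(X+\zeta)-\Gamma(X)|\le L\sqrt\Delta\,\|\zeta\|_{L^2}\le\ell\,\|\dot\zeta\|_{L^2},
\qquad\ell=L\sqrt\Delta\,\delta/\pi .
$$

An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{\pm(f-\mathbb Ef)}\le e^{\ell^2/2}$ [17, Theorem 5.5]. Apply this to piecewise linear approximations of the bridges, and use Fatou's lemma. We obtain

$$
\int(d\nu'/d\nu)^2\,d\nu=\mathbb E\big[\mathbb E_{\rm br}e^\Gamma\ \mathbb E_{\rm br}e^{-\Gamma}\big]\le e^{\ell^2}.
$$

By Cauchy–Schwarz and Theorem 4.2, $(\nu')^{\otimes M}(\mathcal E_\lambda>k)\le(e^{M\ell^2}2^{-k})^{1/2}$. ∎

## Appendix E. Minimax lower bounds

We prove Theorem 4.6. Since $F=1$ when $(t,x)=(s,\xi)$,

$$
a^*(s,\xi;\xi)=\frac{v(\xi)-\xi}{\Delta},\qquad v(\xi):=\mathbb E[X_u\mid X_s=\xi].
$$

Also, $\mathcal W_1$ dominates the difference of means. The upper bounds in part 1 thus follow from Corollary 4.3, and it suffices to prove lower bounds for $v$.

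An *absorption stage* is a Brownian motion stopped at the ends of an interval, run on a deterministic clock that maps a finite time span onto $[0,\infty)$. If it starts at the midpoint, we may *tilt* it by $\theta\in(0,1)$. This multiplies its law by $2\theta$ on an upper exit and by $2(1-\theta)$ on a lower exit.

The tilt is a Doob transform by a positive affine function, so it is again a stopped diffusion. Every process below is a finite concatenation of diffusion stages and noncrossing deterministic motions, and satisfies Assumption 3.1.

**Part 1.** Fix $n\ge1$ and $\varepsilon>0$. A *node of level $k$* is an odd multiple of $2^{-k}$ in $(0,1)$, for $1\le k\le n$. Start at a node $z$ of level $k$ with probability $p_z$ proportional to $\varepsilon^k$.

Divide $[s,u]$ into stages labelled $n,n-1,\dots,1$. In stage $k$, a path at a node $z$ of level $k$ performs an absorption stage on $[z-2^{-k},z+2^{-k}]$, tilted by $\theta_z$. All other paths stay still.

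The likelihood of the full path, relative to $\theta\equiv1/2$, is the product of the tilting factors that it encounters. This is a smooth finite-dimensional model. At $\theta\equiv1/2$, the scores are orthogonal, and the Fisher information is $\mathcal I=\operatorname{diag}(4\bar p_z)$. Here $\bar p_z$ is the probability of being at $z$ when its stage begins. Only paths started at $z$ or at finer levels contribute to $\bar p_z$, so $p_z/\bar p_z\to1$ as $\varepsilon\to0$.

The conditional mean satisfies $v_\theta(0)=0$, $v_\theta(1)=1$ and

$$
v_\theta(z)=\theta_z\,v_\theta(z+2^{-k})+(1-\theta_z)\,v_\theta(z-2^{-k}).
$$

At $\theta\equiv1/2$ we have $v_\theta(z)=z$ and $\partial v_\theta(z)/\partial\theta_z=2^{1-k}$.

Let $\dot v$ be the Jacobian of $\theta\mapsto v_\theta$ there. The local asymptotic minimax theorem [16, Theorem 8.11] bounds the limiting normalized risk of any estimator from below by the expected loss of $\mathcal N(0,\dot v\,\mathcal I^{-1}\dot v^\top)$. Keeping only the diagonal entries of $\dot v$,

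$$
\liminf_{M\to\infty}\ \inf_T\sup_\theta\ M\,\mathbb E_\theta\sum_zp_z\big(T_z-v_\theta(z)\big)^2
\ \ge\ \sum_{k=1}^n\ \sum_{z\text{ of level }k}\frac{p_z}{\bar p_z}\,4^{-k}.
$$

The same bound holds for the loss summed over training starts. To see this, clip the estimates to $[0,1]$ and average those with the same start. Neither operation increases the loss. For any fixed $\varepsilon'>0$, each node $z$ has at least $(1-\varepsilon')Mp_z$ starts, outside an event of exponentially small probability.

There are $2^{k-1}$ nodes of level $k$. As $\varepsilon\to0$, the bound tends to $\sum_{k\le n}2^{k-1}4^{-k}=(1-2^{-n})/2$. Let $n\to\infty$.

**Part 2.** We may add $s$ and $u$ to the grid. Let $n=\lceil M^{1/3}\rceil$, and start uniformly on $\{i/n:1\le i\le n\}$. For $\sigma\in\{0,1\}^n$, move linearly from $i/n$ to

$$
\vartheta_i=\frac14+\frac{2i-2+\sigma_i}{4n}.
$$

These values are strictly increasing in $i$. Then perform an untilted absorption stage on $[0,1]$. Complete both stages before the second observation time, and stay still afterwards.

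The data reduce to the starts and to Bernoulli responses with means $v(i/n)=\vartheta_i\in[\frac14,\frac34]$. Condition on the starts. With probability tending to one, each occurs between $M/(2n)$ and $2M/n$ times.

Flipping $\sigma_i$ changes $\vartheta_i$ by $1/(4n)$, at a Kullback–Leibler cost of at most $CM/n^3\le C$. Assouad's lemma gives a summed risk of at least $c\,n\cdot(M/n)\cdot n^{-2}$, which is of order $M^{1/3}$.

**Part 3.** Let $X_s$ be uniform on $[0,1]$, and let $\vartheta:[0,1]\to[\frac14,\frac34]$ be continuous and nondecreasing. Use four stages.

1. Move linearly from $X_s$ to $\vartheta(X_s)$.
2. Perform an absorption stage on $[0,1]$.
3. Move linearly from $0$ to $\frac14$, or from $1$ to $\frac34$.
4. Follow $\frac12\Phi(W_\tau)$ or $\frac12+\frac12\Phi(W_\tau)$, respectively, for $\tau\in[0,1]$.

Here $\Phi$ is the standard normal distribution function and $W$ is a new Brownian motion. The pair density is $2(1-\vartheta(\xi))$ for $y<\frac12$ and $2\vartheta(\xi)$ for $y\ge\frac12$. Hence $v=\frac14+\frac12\vartheta$.

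First take $\vartheta\equiv\frac12$, and tilt the second stage by either $\frac12$ or $\frac12+\frac14M^{-1/2}$. Both pair densities are constant in $\xi$ and bounded by $2$, so Assumption 3.3 holds for every $\beta$. The two samples have bounded Kullback–Leibler divergence, and their targets differ by order $M^{-1/2}$. Le Cam's two-point bound gives $cM^{-1/2}$.

For $\beta<1/2$, use no tilt. Let $\vartheta$ rise linearly from $\frac12$ to $\frac12+\frac14M^{-\beta}$, either on $[\frac12-\frac1M,\frac12]$ or on $[\frac12,\frac12+\frac1M]$, and be constant on each side. Both pair densities have $\beta$-Hölder norm at most $2$, and their values of $v(\frac12)$ differ by $M^{-\beta}/8$.

The two samples can be coupled to coincide unless some start lies within $1/M$ of $\frac12$. They therefore coincide with probability at least $(1-2/M)^M$, which tends to $e^{-2}$. The two-point bound gives $cM^{-\beta}$. ∎
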